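# Respondent-driven sampling as a ballot problem

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Unseen bottlenecks can make respondent-driven sampling (RDS) estimates far less accurate than they appear. We give confidence limits for prevalence that hold in finite samples on every network, however the recruitment chains are stopped. We use the standard Markov model, with sampling with replacement and correctly reported weights. The seeds may be biased in an unknown way, provided that each person's chance of starting a chain is at least $1/\Gamma$ times the uniform chance, for a known $\Gamma$. The limits come from a ballot theorem and suggest a design: follow each chain until its running estimate first falls to a fixed level. Fix a connected, non-bipartite network with prevalence $0<p<1$, and let $\Delta\to0$. The design certifies at level $\alpha$ that prevalence is below $p+\Delta$ using asymptotically $2\Gamma(1-p)\log(1/\alpha)/\Delta$ seeds and $2\Gamma\sigma^2\log(1/\alpha)/\Delta^2$ expected interviews, where $\sigma^2$ is the unknown asymptotic variance of the RDS estimator. Its whole trade-off between seeds and interviews is optimal, constants included, among valid single-recruitment designs with anonymous participants and $O(1/\Delta)$ seeds: none does better when the seeds happen to be uniform. We also bound the gain from multiple recruitment and show how to use it to keep chains alive.

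KEY WORDS: ballot theorem; bottlenecks; convergence diagnostics; hidden populations; Markov chain Monte Carlo; respondent-driven sampling; sequential design

## 1. INTRODUCTION

HIV surveillance depends on surveys of people for whom no list exists, such as sex workers and people who inject drugs. Respondent-driven sampling (RDS) reaches them by asking a few initial participants, the seeds, to recruit their contacts, who then recruit in turn [1]. By 2015 it had been used in more than 460 studies [2]. Decisions about prevention and treatment rest on these studies, so it matters whether their margins of error can be trusted.

Goel and Salganik [3] analyzed RDS as Markov chain Monte Carlo (MCMC) and showed that a bottleneck in any part of the social network can inflate both bias and variance. They suspected that such bottlenecks would be hard to detect. They called for procedures that need little knowledge of the network and for guidance on sample size. They also suggested that the parallel chains grown from different seeds might be used to monitor a study in progress.

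Later work confirmed that standard intervals can be much too narrow [4, 5]. We now have an asymptotic theory for branching recruitment [6, 7], better estimators when the covariance is known or modeled [8], and better bootstraps [9, 10]. The most recent of these models a latent bottleneck and is well calibrated in simulations on real networks [10]. Gile *et al.* [11] plot the running estimate from each seed to look for bottlenecks, in the spirit of Gelman and Rubin [12]. None of these methods guarantees finite-sample coverage on an arbitrary network. A single chain can certify its own mixing, but the known guarantees need at least as many steps as there are states [13].

The closest earlier result is that of Bandyopadhyay and Aldous [14]. They start chains of equal length from $k$ *exact* draws from the stationary distribution. Their intervals are always valid, and have length $O(k^{-1}\log k)$ when the chains are long enough relative to the relaxation time. RDS, however, is used precisely because exact draws are unavailable.

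This paper gives a guarantee for biased seeds and determines its cost. We work in the Markov model of [3]. We assume that chains start at each person with at least $1/\Gamma$ times the uniform probability, where $\Gamma$ is known and the probabilities are not. There are three main results.

1. The running estimates of the separate chains give confidence limits that hold on every network and at all stages of the study at once (Theorem 2.2).
2. On a connected, non-bipartite network, a simple stopping rule certifies an upper bound on prevalence. Its expected sample size adjusts to the true variance, although that variance is never estimated (Theorem 3.1).
3. As the margin $\Delta$ shrinks, this rule attains the exact trade-off between seeds and interviews. The matching lower bound is proved for uniform seeds and anonymous participants, and covers every valid sequential design with single recruitment and $O(1/\Delta)$ seeds (Theorem 4.1).

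Thus protection against every bottleneck, and against seed bias of size $\Gamma$, multiplies the classical sequential sample size by exactly $\Gamma$. Unequal chain lengths are essential. When $\Gamma>1$, chains of equal, predetermined length can require order $\Delta^{-5/2}$ interviews where our design uses order $\Delta^{-2}$.

Section 2 presents the confidence limits. Section 3 computes their cost and illustrates it on the two-group model of [3]. Section 4 gives the lower bounds, Section 5 treats participants who fail to recruit, and Section 6 concludes. Proofs are in Appendices A–C.

## 2. RDS AS A BALLOT PROBLEM

### 2.1. The Markov model

The population $V$ has $N$ members. Its network has symmetric edge weights $W(x,y)\ge0$, with self-edges allowed, and $W_x=\sum_yW(x,y)>0$. Individual $x$ recruits $y$ with probability $K(x,y)=W(x,y)/W_x$. The distribution $\pi(x)\propto W_x$ is stationary for $K$. We do not assume that the network is connected unless we say so.

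Let $u$ be the uniform distribution on $V$, and let $w(x)=\pi(x)/u(x)$ be the weight of $x$ divided by the average weight. We write $\mu(g)=\sum_x\mu(x)g(x)$. Infection status is $f:V\to\{0,1\}$, and the prevalence is $p=u(f)$. An interview with $x$ reveals $f(x)$ and $W_x$.

For a chain $X_0,X_1,\dots$, draw an independent $U$ uniformly from $(0,1)$ and define the *running estimate*

$$
\hat p_j=\frac{U f(X_0)/W_{X_0}+\sum_{i=1}^j f(X_i)/W_{X_i}}{U/W_{X_0}+\sum_{i=1}^j 1/W_{X_i}},\qquad j\ge 0. \tag{1}
$$

This is the usual RDS estimator [3, 15], except that the first person receives a random fraction of her weight. Let

$$T_z=\min\{j\ge0:\hat p_j\le z\}$$

be the number of recruits needed to bring the estimate down to $z$, with $T_z=\infty$ if this never happens.

### 2.2. A law that does not depend on the network

The distribution of each $\hat p_j$ depends strongly on the network. The distribution of their infimum does not.

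**Theorem 2.1**
*Suppose $X_0\sim u$ and $0\le z<1$. On every network,*

$$
\mathbb P(T_z=\infty)\ \ge\ \frac{(p-z)^+}{1-z},
$$

*with equality if the network is connected.*

To see why, give each participant $x$ a time interval of length $1/W_x$. Draw a curve that rises with slope $1-z$ during infected participants and falls with slope $z$ during the others. On a connected network its long-run slope is $p-z$. If this is positive, the curve leaves each height for the last time exactly once, and does so with slope $1-z$. Last departures therefore occupy a fraction $(p-z)/(1-z)$ of the time. They are the starting times from which the estimate stays above $z$ forever.

After this change of time, Theorem 2.1 is a case of the ballot theorem for stationary processes [16, 17]. What is new here is its use for inference and design. We give a direct proof based on Garsia's argument for the maximal ergodic theorem [18], because the same calculation also yields the sample size.

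### 2.3. Seeds

There are $k$ independent seeds, with distributions $\nu_1,\dots,\nu_k$, and their chains evolve independently. The $\nu_i$ may be point masses, so hand-picked seeds are allowed. Put $\bar\nu=k^{-1}\sum_i\nu_i$.

We allow an optional burn-in, governed by a number $B\ge0$. Beginning with the seed, each participant $x$ is declared to be $X_0$ with probability $1/(1+BW_x)$. Otherwise she recruits a successor and is left out of (1). Let $G(x,y)$ be the probability that seed $x$ leads to $X_0=y$. Our assumption about the seeds is the *coverage condition*

$$
(\bar\nu G)(x)\ \ge\ \frac{1}{\Gamma N}\qquad\text{for all }x\in V, \tag{2}
$$

where $\Gamma\ge1$ is known. The burn-in preserves $u$ (Lemma A.1), so (2) holds for every $B$ if $\bar\nu\ge u/\Gamma$.

Bounds on unknown selection probabilities are familiar from sensitivity analysis [19]. Without recruitment they do not identify $p$. For example, if $\Gamma=2$ and 20 per cent of seeds are infected, then $p$ could be anywhere between 0 and 40 per cent, however many seeds there are.

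Condition (2) does not require mixing between communities. The models of [3] have $M$ equal groups, with one edge weight within groups and another between them. Suppose each group contains at least a fraction $\kappa$ of the seeds, and the burn-in averages $\ell$ recruits. After one or more steps, the average distribution is uniform within groups and still gives each group mass at least $\kappa$. Hence (2) holds with $\Gamma=(1+1/\ell)/(M\kappa)$, however weak the ties between groups.

### 2.4. Confidence limits

At any stage of the study we have seen an initial segment of each chain. Write $\hat p_j^{(i)}$ for the running estimate of chain $i$, and set

$$
a=\max_{i\le k}\ \min_j\ \hat p^{(i)}_j,\qquad b=\min_{i\le k}\ \max_j\ \hat p^{(i)}_j ,
$$

where $j$ ranges over the observed segment. A chain still in burn-in has minimum 1 and maximum 0. For $0<\alpha<1$, let

$$
\delta=\Gamma\,(1-\alpha^{1/k})\ \le\ \frac{\Gamma\log(1/\alpha)}{k}. \tag{3}
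$$

**Theorem 2.2**
*Suppose (2) holds, $\delta<1$ and $0<p<1$. On every network, each of the statements*

$$
p<\delta+(1-\delta)a\ \text{ at every stage},\qquad\qquad p>(1-\delta)b\ \text{ at every stage}
$$

*has probability at least $1-\alpha$. The lengths of the observed segments may depend on the chains in any way.*

The investigator may therefore watch the limits, choose which chains to extend, and stop at will. A chain may also end because the chosen recruit refuses an HIV test or has already been interviewed, as long as no substitute is recruited. Such events can leave the interval wide, but they do not reduce its coverage.

The interval has width $\delta+(1-\delta)(a-b)$. The first term accounts for communities that no chain has reached. The second measures disagreement between chains, so $a-b$ serves as a convergence diagnostic with a finite-sample guarantee.

## 3. EFFECTS OF COMMUNITY STRUCTURE ON SAMPLE SIZE

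Bottlenecks do not affect the validity of the limits, but they do affect how long the study takes. In this section the network is connected and not bipartite, and $0<p<1$. Let $\beta_1$ be the second largest eigenvalue of $K$.

Let $h$ solve $h-Kh=(f-p)/w$ with $\pi(h)=0$, and define

$$
v=K(h^2)-(Kh)^2,\qquad \sigma^2=\pi(v)=\pi(h^2)-\pi\big((Kh)^2\big).
$$

Then $\sigma^2>0$ is the variance in the central limit theorem for the RDS estimator along a single chain, and $\sigma^2/(p(1-p))$ is its design effect.

### 3.1. The cost of one chain

Let $h_z$ solve $h_z-Kh_z=(f-z)/w+(z-p)$ with $\pi(h_z)=0$, and put $\sigma_z^2=\pi(h_z^2)-\pi((Kh_z)^2)$. If all individuals have the same weight, then $h_z=h$ and $\sigma_z^2=\sigma^2$.

**Lemma 3.1**
*If $X_0\sim u$ and $p<z<1$, then*

$$
(1-z)\,\mathbb E T_z\ \le\ \min\left\{\frac{\sigma_z^2}{2(z-p)}+\max_x Kh_z(x),\ \ \frac{2\,u(1/w)}{(1-\beta_1)(z-p)}\right\}. \tag{4}
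$$

*For a fixed network, as $z\downarrow p$,*

$$
\mathbb E T_z=\frac{\sigma^2}{2(1-p)(z-p)}+O(1). \tag{5}
$$

Estimating $p$ to within $z-p$ takes order $(z-p)^{-2}$ steps. By (5), reaching $z$ takes only order $(z-p)^{-1}$ steps on average.

### 3.2. The ballot design

Suppose we wish to certify that prevalence is below a threshold $p_1<1$. Lower thresholds are handled by replacing $f$ with $1-f$.

*Ballot design.* Take $k$ seeds, with $k$ large enough that $\delta\le p_1$, and set $z=(p_1-\delta)/(1-\delta)$. Follow each chain until its running estimate is at most $z$. Certify that $p<p_1$ once all $k$ chains have finished.

By Theorem 2.2, under (2) a false certificate has probability at most $\alpha$ on every network. (If $p=1$, no chain finishes.) The rule resembles procedures for searching among independent sequences with known distributions [20], but it needs no likelihood.

Let $n$ be the total number of interviews, including seeds and burn-in. Write $p_1=p+\Delta$, and define

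$$
k_\Delta=\frac{\Gamma(1-p)\log(1/\alpha)}{\Delta},\qquad
n_\Delta=\frac{2\Gamma\sigma^2\log(1/\alpha)}{\Delta^2},\qquad
\Phi(s)=\frac{s^2}{4(s-1)} .
$$

**Theorem 3.1**
*Fix a connected, non-bipartite network with $0<p<1$, and fix $\Gamma$, $\alpha$ and $s>1$. Run the ballot design with $k=\lceil s\,k_\Delta\rceil$ and $B=\Delta^{-1/2}$. For all small $\Delta>0$ it certifies with probability one. As $\Delta\to0$,*

$$
\mathbb E n/n_\Delta\ \longrightarrow\ \Phi(s),
$$

*uniformly over the distributions of the seeds.*

The minimum of $\Phi$ is $\Phi(2)=1$. Since $\Phi(3/2)=9/8$, giving up a quarter of those seeds costs one eighth more interviews. As in any power calculation, $k$ is chosen with a prevalence and a margin in mind. No design effect has to be guessed, because the chains run longer by themselves when $\sigma^2$ is larger.

The same idea gives intervals of a prescribed width.

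**Corollary 3.1**
*Fix a network as in Theorem 3.1, take $B=\sqrt k$, and suppose (2) holds. After burn-in, alternately add one recruit to a chain attaining $a$ and one to a chain attaining $b$. Stop when $a-b\le\delta$. The resulting interval has coverage at least $1-2\alpha$ and width at most $2\delta$. As $k\to\infty$,*

$$
\mathbb E n\le(2+o(1))\,\frac{\sigma^2}{p(1-p)}\cdot\frac{\Gamma\log(1/\alpha)}{\delta^2}.
$$

### 3.3. The two-group model

The two-group model of [3] has equal groups with prevalences $p+d$ and $p-d$. Each recruit comes from the other group with probability $c<1/2$, and is uniform within her group. Thus $w\equiv1$ and $\beta_1=1-2c$. Let $\psi=\pm1$ indicate the group. Since $K(f-p)=\beta_1d\psi$ and $K\psi=\beta_1\psi$, we obtain

$$
Kh=\frac{\beta_1d}{1-\beta_1}\,\psi,\qquad
\sigma^2=p(1-p)+\frac{2\beta_1d^2}{1-\beta_1},\qquad
v=\sigma^2+(1-2p)\beta_1d\,\psi. \tag{6}
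$$

The running example of [3] has $c=0.1$ and group prevalences 0.3 and 0.1. Here $\sigma^2=0.24$ and $\max Kh=0.4$. Table I takes the smallest $k$ for which $z\ge(p+p_1)/2$ and applies (4) at that midpoint.

**Table I.** The ballot design in the two-group model, with $p=0.2$, $\alpha=0.05$ and no burn-in. The seeds are uniform, but the investigator assumes only the stated $\Gamma$.

| Threshold $p_1$ | $\Gamma$ | Seeds | Upper bound on $\mathbb En$ | $n_\Delta$ |
|---|---|---|---|---|
| 0.30 | 1 | 44 | 209 | 144 |
| 0.30 | 2 | 89 | 422 | 288 |
| 0.25 | 1 | 92 | 710 | 575 |
| 0.25 | 2 | 185 | 1427 | 1150 |

## 4. OPTIMALITY

### 4.1. The trade-off between seeds and interviews

A *design* conducts interviews one at a time. At each step it uses the data so far, and possibly its own randomization, to choose one of three actions:

- draw a new independent seed from an unknown distribution $\nu$;
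- obtain a recruit from an earlier participant;
- stop, either certifying that $p<p_1$ or not.

The design uses *single recruitment* if nobody supplies more than one recruit. Both $k$ and $n$ may be random.

An interview may reveal other attributes besides $f$ and $W_x$. Participants are anonymous: the design sees only their answers, different people may answer identically, and $N$ is unknown. This describes a population too large to enumerate. Without such a convention, a census would become optimal as $\Delta\to0$.

Call a design *valid* if it certifies with probability at most $\alpha$ whenever the network is connected, its prevalence is at least $p_1$, and $\nu\ge u/\Gamma$, whatever the other attributes may be. The ballot design is valid.

**Theorem 4.1**
*Fix $\Gamma\ge1$, $0<\alpha<1$, and a connected, non-bipartite network with $0<p<1$. For each small $\Delta>0$, take a valid design for $p_1=p+\Delta$. Suppose that on the fixed network, with uniform seeds, the probability of certifying tends to one and*

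$$
\limsup_{\Delta\to0}\frac{\mathbb Ek}{k_\Delta}\le s<\infty,\qquad
\limsup_{\Delta\to0}\frac{\mathbb En}{n_\Delta}\le t<\infty .
$$

*Then $s>1$. If the designs use single recruitment, then*

$$
t\ \ge\ \Phi(\min\{s,2\}). \tag{7}
$$

*For arbitrary designs, including those with adaptive multiple recruitment,*

$$
t\ \ge\ \frac{\sigma^2}{\max_x v(x)}\ \Phi(\min\{s,2\}). \tag{8}
$$

By Theorem 3.1, every pair with $s>1$ that satisfies (7) is attained. The two theorems therefore identify the attainable pairs exactly, network by network.

The curve arises because an excess prevalence $\Delta$ can be hidden in two ways. A fraction $\lambda$ of it can be spread thinly through most of the population, where interviews are needed to detect it. The rest can lie in a small, isolated, fully infected community, which only a seed can find. Ruling out every such mixture forces $(1-\lambda)s+\lambda^2t\ge1$, and $\Phi$ is the envelope of these constraints. For exact seeds, the two obstacles were described informally, at the level of orders of magnitude, in [14].

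Goel and Salganik [3] raised the possibility of branching selectively in promising regions. By (6) and (8), this can save at most one sixth of the interviews in their running example. In the two-group model it saves nothing to first order when $p=1/2$, and for fixed $d\neq0$ the possible relative saving vanishes as $c\to0$.

### 4.2. Chains of equal length

Multiple-chain methods usually give all chains the same length [12, 14]. With biased seeds, this loses more than a constant factor even when there is no bottleneck.

**Theorem 4.2**
*Let $\Gamma>1$ and $\alpha<1/2$. Consider a network with $W\equiv1$, $0<p<1$, no other attributes, and uniform seeds. Suppose a valid design for $p_1=p+\Delta$ uses recruitment trees fixed in advance, of sizes $n_1,\dots,n_k$, and certifies on this network with probability at least $1/2$. Then there is $C=C(p,\Gamma,\alpha)>0$ such that, for small $\Delta$,*

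$$
k\ge C\Delta^{-1}\qquad\text{and}\qquad \sum_i n_i^2\ge C\Delta^{-4}.
$$

*In particular, equal sizes require $n\ge C\Delta^{-5/2}$.*

## 5. EFFECTS OF MULTIPLE RECRUITMENT

In practice many participants recruit nobody. Theorem 2.2 remains true when chains die, but its limits may stay wide. Multiple recruitment repairs this if spare recruits are held in reserve.

As in [3], suppose the numbers of recruits form a branching process that is independent of who is recruited. Each recruit of $x$ is an independent draw from $K(x,\cdot)$. Assume that the offspring distribution is bounded and has mean greater than one, and that its extinction probability $q$ has a known upper bound $\bar q\in(0,1)$. Assume also that recruits can be counted and kept on a waiting list until they are called.

The *reserve design* modifies the ballot design as follows. Choose $\alpha'\in(0,1)$, and compute $\delta$ and $z$ with $\Gamma/(1-\bar q)$ in place of $\Gamma$.

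1. Interview each seed's tree in depth-first order.
2. For each participant, apply the burn-in and compute (1) along the path from the seed to her. Call her *low* if this estimate is defined and is at most $z$.
3. Call the $j$th person interviewed in a tree *confirmed* once the number of her descendants on the waiting list reaches
$$r_j=\left\lceil \frac{\log\big(j(j+1)k/\alpha'\big)}{\log(1/\bar q)}\right\rceil .$$
4. Close a tree when it dies out or contains a confirmed low participant. Certify when all trees are closed.

**Theorem 5.1**
*Under these assumptions and (2), the reserve design certifies with probability at most $\alpha+\alpha'$ on every network with $p\ge p_1$.*

*In the setting of Theorem 3.1, fix the offspring distribution and take $k=\lceil s\,k_\Delta/(1-\bar q)\rceil$ and $\alpha'=\Delta$. Then the design certifies with probability one for small $\Delta$, and*

$$
\limsup_{\Delta\to0}\ \mathbb En/n_\Delta\le\Phi(s)/(1-\bar q).
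$$

The empirical offspring distribution used in [3] gives probabilities $\frac13,\frac16,\frac16,\frac13$ to $0,1,2,3$ recruits. Its extinction probability is exactly $1/2$. To first order, twice as many seeds and twice as many interviews therefore suffice.

## 6. CONCLUSION

### 6.1. Summary

We compare three ways to certify a prevalence bound with small margin $\Delta$, when the network is unknown and the seeds may be biased by a factor $\Gamma>1$.

*A few long chains.* These cannot certify with high probability while remaining valid, since order $\Gamma/\Delta$ seeds are needed.

*Many chains of equal, fixed length.* These need at least order $\Delta^{-5/2}$ interviews, even on a network that mixes in one step.

*Many chains stopped at a level.* These are valid on every network. On a fixed connected, non-bipartite network they use about $2k_\Delta$ seeds and $n_\Delta$ interviews, which is optimal in the sense of Theorem 4.1.

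### 6.2. Implications and directions for further research

*Seeds.* The number of seeds should grow as the square root of the sample size. Table I calls for many more than the customary five to ten. In return, an assumption about the unseen network is replaced by one about how widely the seeds are spread. We do not estimate $\Gamma$, so limits should be reported for several values. If (2) fails for a fraction $\eta$ of the population, Theorem 2.2 still holds with $\delta+\eta$ in place of $\delta$.

*Fieldwork.* The efficient designs require infection status to be known before a chain is extended, and some chains become long. They are tuned to one trait. The limits for any other trait remain valid, because Theorem 2.2 allows arbitrary stopping.

*Assumptions.* Our results do not cover misreported weights, or recruiters who substitute another contact for one who refuses or has already participated. Section 5 assumes that success in recruiting is unrelated to a person's traits.

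*Open problems.* The optimality result is asymptotic and one-sided. We have not found the best constant for two-sided intervals, for a particular non-uniform seed distribution, or for adaptive multiple recruitment when $v$ is not constant.

## APPENDIX A: VALIDITY AND SAMPLE SIZE

We write $x^+=\max(x,0)$ and $x^-=\max(-x,0)$. A subscript on $\mathbb P$ or $\mathbb E$ gives the distribution of $X_0$.

**Proof of Theorem 2.1**

Put $Y=(f-z)/w$, so that $\pi(Y)=p-z$. Let

$$S_j=\sum_{i=0}^jY(X_i),\qquad m_j=\min_{0\le i\le j}S_i,\qquad m_{-1}=0 .$$

By (1), $\hat p_i>z$ if and only if $S_i>(1-U)Y(X_0)$.

If $f(X_0)=0$, then $T_z=0$ and $m_j\le0$. If $f(X_0)=1$, then $m_j\le Y(X_0)=(1-z)/w(X_0)$, and $T_z>j$ exactly when $m_j>(1-U)Y(X_0)$. In both cases the probability of $T_z>j$, given the chain, is $w(X_0)m_j^+/(1-z)$. Since $uw=\pi$,

$$
(1-z)\,\mathbb P_u(T_z>j)=\mathbb E_\pi m_j^+ .
$$

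Let $m'_j$ be the corresponding minimum for the shifted chain $X_1,X_2,\dots$. Then $m_j=Y(X_0)-(m'_{j-1})^-$. By stationarity,

$$
\mathbb E_\pi m_j^+=\mathbb E_\pi m_j+\mathbb E_\pi m_j^-=(p-z)+\mathbb E_\pi m_j^--\mathbb E_\pi m_{j-1}^- .
$$

Summing over $0\le j\le J$ gives

$$
(1-z)\,\mathbb E_u\min\{T_z,J+1\}=\mathbb E_\pi\big[S_J+m_J^-\big]. \tag{A1}
$$

Divide by $J+1$ and let $J\to\infty$. The left side tends to $(1-z)\mathbb P_u(T_z=\infty)$, and the right side is at least $p-z$. This proves the inequality.

If the network is connected, then $S_J/(J+1)\to p-z$ almost surely, and hence $m_J^-/(J+1)\to(p-z)^-$. Bounded convergence gives equality. $\square$

**Lemma A.1**
*The burn-in kernel satisfies $uG=u$. From any seed, the burn-in uses at most $B\max_xW_x$ recruits on average. If the network is connected, then $G(x,y)\to1/N$ as $B\to\infty$.*

**Proof**

Conditioning on the first step gives

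$$(1+BW_x)\,G(x,y)=\mathbf 1\{x=y\}+B\sum_{x'}W(x,x')\,G(x',y).$$

Thus $G=(I+BL)^{-1}$, where $L=\operatorname{diag}(W_x)-W$ is the graph Laplacian. This matrix is symmetric and positive semidefinite, and $L\mathbf 1=0$, so $uG=u$. On a connected network the null space of $L$ consists of the constants, which gives the limit. Finally, each participant ends the burn-in with probability at least $1/(1+B\max_xW_x)$. $\square$

**Proof of Theorem 2.2**

If $p<\delta$, the upper limit always exceeds $p$. Otherwise put $z=(p-\delta)/(1-\delta)\in[0,1)$, so that $(p-z)/(1-z)=\delta$.

Imagine every chain continued forever, and let $\varphi(x)=\mathbb P_x(T_z=\infty)$. Chain $i$ stays above $z$ forever with probability $\varphi_i=(\nu_iG)(\varphi)$. By (2) and Theorem 2.1,

$$
\frac1k\sum_i\varphi_i\ \ge\ \frac{u(\varphi)}{\Gamma}\ \ge\ \frac{\delta}{\Gamma}. \tag{A2}
$$

By independence and the arithmetic–geometric mean inequality, the probability that no chain stays above $z$ is

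$$\prod_i(1-\varphi_i)\le(1-\delta/\Gamma)^k=\alpha .$$

If some chain stays above $z$, then $a>z$ for every choice of finite initial segments. Hence $\delta+(1-\delta)a>p$ at every stage. The lower limit follows on replacing $f$ by $1-f$.

If (2) fails on a fraction $\eta$ of the population, the middle term of (A2) becomes $(u(\varphi)-\eta)/\Gamma$. Defining $z$ with $\delta+\eta$ in place of $\delta$ proves the variant in Section 6.2. $\square$

**Proof of Lemma 3.1**

We identify $\mathbb E_uT_z$ with the mean workload of a stationary queue [21], and then adapt Kingman's second-moment calculation [22].

Put $\varepsilon=z-p$ and $H=Kh_z$. Let $(X_t)_{t\in\mathbb Z}$ be a stationary chain, and define

$$
R_t=\max\Big\{0,\ \sup_{j\le t}\sum_{i=j}^tY(X_i)\Big\}.
$$

The quantity $S_J+m_J^-$ is the largest of zero and the sums $\sum_{i=j}^JY(X_i)$ for $0\le j\le J$. By (A1), stationarity and monotone convergence,

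$$
(1-z)\,\mathbb E_uT_z=\mathbb ER_0. \tag{A3}
$$

The variables $\xi_t=h_z(X_t)-H(X_{t-1})$ are bounded martingale differences with variance $\sigma_z^2$. Since $Y=h_z-H-\varepsilon$,

$$
Y(X_t)=\xi_t+H(X_{t-1})-H(X_t)-\varepsilon .
$$

A sum of $j$ consecutive values of $Y$ is therefore a sum of $j$ martingale differences, plus a bounded term, minus $j\varepsilon$. The Azuma–Hoeffding inequality and a union bound over $j$ show that $R_0$ has an exponential tail. In particular, $\mathbb ER_0^2<\infty$.

We have $R_1=(R_0+Y(X_1))^+=R_0+Y(X_1)+\Omega$, where $\Omega=(R_0+Y(X_1))^-$. It follows that

$$\mathbb E\Omega=\varepsilon,\qquad R_1\Omega=0,\qquad 0\le\Omega\le|Y(X_1)| .$$

Set $Z_t=R_t+H(X_t)$. Then

$$
Z_1-\Omega=Z_0+\xi_1-\varepsilon .
$$

Square both sides and take expectations. Use $\mathbb EZ_1^2=\mathbb EZ_0^2$, $\mathbb EZ_0=\mathbb ER_0$, $\mathbb E[Z_0\xi_1]=0$ and $Z_1\Omega=H(X_1)\Omega$. The result is

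$$
2\varepsilon\,\mathbb ER_0=\sigma_z^2-\operatorname{Var}\Omega+2\,\mathbb E[H(X_1)\Omega]. \tag{A4}
$$

Since $\mathbb E[H(X_1)\Omega]\le\varepsilon\max H$, the first bound in (4) follows.

For the second bound, let $\|\cdot\|$ be the norm of $L^2(\pi)$. Expand $Y+\varepsilon$ in orthonormal eigenfunctions of $K$, with coefficients $y_l$ and eigenvalues $\beta_l\in[-1,\beta_1]$. Then

$$
\sigma_z^2=\sum_l y_l^2\,\frac{1+\beta_l}{1-\beta_l}\le\frac{2\|Y\|^2}{1-\beta_1},\qquad
\mathbb E[H(X_1)\Omega]\le\|H\|\,\|Y\|\le\frac{\|Y\|^2}{1-\beta_1}.
$$

Also $\|Y\|^2=u\big((f-z)^2/w\big)\le u(1/w)$. Substituting in (A4) gives the second bound.

Finally, $\operatorname{Var}\Omega\le\varepsilon\max|Y|$ and $|\mathbb E[H(X_1)\Omega]|\le\varepsilon\max|H|$. Since $h_z$ is affine in $z$ and $h_p=h$, we have $\sigma_z^2=\sigma^2+O(\varepsilon)$. Thus $\mathbb ER_0=\sigma^2/(2\varepsilon)+O(1)$, and (5) follows from (A3). $\square$

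**Proof of Theorem 3.1**

By (3), $\delta\sim\Gamma\log(1/\alpha)/k\sim\Delta/(s(1-p))$. Therefore

$$
z-p=\frac{\Delta-\delta(1-p)}{1-\delta}\sim\Delta\Big(1-\frac1s\Big),
$$

which is positive for small $\Delta$. By Lemma A.1, the distribution of each $X_0$ is $(1+o(1))u$, uniformly over seeds. By (5), every chain finishes almost surely, and the expected number of recruits after burn-in is asymptotic to

$$
s\,k_\Delta\cdot\frac{\sigma^2}{2(1-p)\Delta(1-1/s)}=\Phi(s)\,n_\Delta .
$$

Seeds and burn-in add $O(k(1+B))=O(\Delta^{-3/2})$ expected interviews. $\square$

**Proof of Corollary 3.1**

Coverage and width follow from Theorem 2.2. Let $N_+$ be the sum of $T_{p+\delta/2}$ over the $k$ chains. Let $N_-$ be the corresponding sum of the times needed to rise to $p-\delta/2$.

While $a>p+\delta/2$, a chain attaining $a$ has not reached its time $T_{p+\delta/2}$. Hence $a\le p+\delta/2$ after at most $N_+$ extensions of the first kind. Likewise $b\ge p-\delta/2$ after at most $N_-$ extensions of the second kind. The design therefore stops within $2(N_++N_-)$ extensions.

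Applying (5) to $f$ and to $1-f$, and using Lemma A.1,

$$
\mathbb E(N_++N_-)\sim\frac{k\sigma^2}{\delta}\Big(\frac1{1-p}+\frac1p\Big).
$$

Now use $k\sim\Gamma\log(1/\alpha)/\delta$. Seeds and burn-in add $O(k^{3/2})=o(\delta^{-2})$. $\square$

## APPENDIX B: LOWER BOUNDS

It is convenient to describe alternative populations by types. A *type model* is a finite set of types $x$, each with fixed answers that include $f(x)$ and $W_x>0$, together with:

- population shares $\mu(x)>0$ that sum to one;
- a transition matrix $P$ for which $\mu(x)W_xP(x,y)$ is symmetric;
- a seed distribution $\nu\ge\mu/\Gamma$.

The shares may be irrational and $P$ may be reducible. The next lemma shows that validity on finite connected networks extends to these models.

**Lemma B.1**
*In a type model with $\mu(f)>p_1$, a valid design certifies with probability at most $\alpha$.*

**Proof**

For small $\epsilon>0$, choose a rational probability vector $\mu_\epsilon$ with $\mu_\epsilon>(1-\epsilon)\mu$ in every coordinate. Then $\mu_\epsilon\to\mu$ as $\epsilon\to0$. Put $g(x)=(\mu_\epsilon(x)-(1-\epsilon)\mu(x))W_x>0$ and

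$$
Q(x,y)=(1-\epsilon)\mu(x)W_xP(x,y)+\frac{g(x)g(y)}{\sum_{x'}g(x')} .
$$

The matrix $Q$ is positive and symmetric, with row sums $\mu_\epsilon(x)W_x$.

Take a population of size $N'$ with $N'\mu_\epsilon(x)$ people of type $x$. Join people of types $x$ and $y$ with weight $Q(x,y)/(N'\mu_\epsilon(x)\mu_\epsilon(y))$. This network is connected, and each person of type $x$ has weight exactly $W_x$. The type of a recruit follows the matrix $P_\epsilon(x,y)=Q(x,y)/(\mu_\epsilon(x)W_x)$, which tends to $P$.

Draw seed types from $\nu_\epsilon=\nu+(\mu_\epsilon-\mu)/\Gamma\ge\mu_\epsilon/\Gamma$, and draw seeds uniformly within types. For small $\epsilon$ the prevalence exceeds $p_1$, so the design certifies with probability at most $\alpha$.

The probability of certifying within $j$ interviews is a fixed polynomial in the entries of $\nu_\epsilon$ and $P_\epsilon$. Let $\epsilon\to0$, and then let $j\to\infty$. $\square$

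**Proof of Theorem 4.1**

We use Wald's change of measure [23]. The perturbation in Step 1 is of the kind used in efficiency theory for reversible chains [24].

*Step 1: a nearby network.* For small $\theta>0$, define

$$
K_\theta(x,y)=K(x,y)\,\frac{1+\theta(h(x)+h(y))}{1+\theta(h(x)+Kh(x))},\qquad
u_\theta(x)\propto u(x)\big[1+\theta(h(x)+Kh(x))\big].
$$

Then $K_\theta$ is a transition matrix, and $u_\theta(x)W_xK_\theta(x,y)$ is symmetric. Because

$$u\big((f-p)(h+Kh)\big)=\pi\big((h-Kh)(h+Kh)\big)=\sigma^2,$$

we have $u_\theta(f)=p+\theta\sigma^2+O(\theta^2)$. Writing $D$ for Kullback–Leibler divergence, a Taylor expansion gives

$$
D(u\,\|\,u_\theta)=O(\theta^2),\qquad
D\big(K(x,\cdot)\,\|\,K_\theta(x,\cdot)\big)=\tfrac12\theta^2v(x)+O(\theta^3). \tag{B1}
$$

*Step 2: the alternative population.* Fix $\lambda\in(0,1)$ and $\rho>1$, and set

$$
\theta=\frac{\rho\lambda\Delta}{\sigma^2},\qquad \eta=\frac{\rho(1-\lambda)\Delta}{1-p}.
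$$

Consider the following type model, whose three parts have no ties to one another. Both copies of an individual give that individual's original answers.

| Part | Transitions | Population shares | Seed probabilities |
|---|---|---|---|
| First copy of $V$ | $K$ | $\zeta u$ | $(1-1/\Gamma)u$ |
| Second copy of $V$ | $K_\theta$ | $(1-\zeta)(1-\eta)u_\theta$ | $(1-\eta)u_\theta/\Gamma$ |
| One infected type | to itself | $(1-\zeta)\eta$ | $\eta/\Gamma$ |

If $\Gamma=1$, take $\zeta=0$ and omit the first part. Otherwise take a small $\zeta\in(0,\Gamma-1]$. The seed probabilities are then at least the shares divided by $\Gamma$.

At $\zeta=0$ the prevalence is $p+\rho\Delta+O(\Delta^2)$. It therefore exceeds $p_1$ when $\Delta$, and then $\zeta$, are small enough. By Lemma B.1, the design certifies in this model with probability at most $\alpha$.

*Step 3: change of measure.* From now on, $\mathbb P$ and $\mathbb E$ refer to the fixed network with uniform seeds. For small $\Delta$ we have $\mathbb En<\infty$.

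Record a history as the design's actions and the elements of $V$ that appear, without recording which copy they come from. For the tree of seed $i$, let $\Lambda_i$ be the product of $u_\theta/u$ at the seed and $K_\theta/K$ over its recruitments. The probabilities of the design's own choices cancel, so the likelihood ratio of a completed history is

$$
\Lambda=\prod_{i=1}^k\Big[1-\frac1\Gamma+\frac{(1-\eta)\Lambda_i}{\Gamma}\Big].
$$

Let $A$ be the event of certifying. Then $\mathbb E[\Lambda\mathbf 1_A]\le\alpha$ and $\mathbb E[\Lambda\mathbf 1_{A^c}]\le1$. Jensen's inequality on $A$ and on $A^c$ gives

$$
\mathbb E[-\log\Lambda]\ \ge\ \mathbb P(A)\log\frac{\mathbb P(A)}{\alpha}+\mathbb P(A^c)\log\mathbb P(A^c)=\log\frac1\alpha-o(1).
$$

On the other hand, concavity of the logarithm gives

$$
-\Gamma\log\Lambda\le-k\log(1-\eta)-\sum_i\log\Lambda_i .
$$

Let $r(x)$ be the expected number of recruits obtained from participants equal to $x$. The quantity $-\sum_i\log\Lambda_i$ gains one bounded increment at each interview, with conditional mean given by (B1). Since $\mathbb En<\infty$, we may add these means. Using $\mathbb Ek=O(\Delta^{-1})$ and $\mathbb En=O(\Delta^{-2})$, we obtain

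$$
\Gamma\log\frac1\alpha\ \le\ \eta\,\mathbb Ek+\frac{\theta^2}{2}\sum_xr(x)v(x)+o(1). \tag{B2}
$$

*Step 4: counting recruiters.* The expected number of participants equal to $y$ is $u(y)\mathbb Ek+(rK)(y)$. Under single recruitment, this exceeds $r(y)$ by the expected number of chains that end at $y$. Hence

$$\|r(I-K)\|_1\le2\,\mathbb Ek .$$

As $K$ is irreducible, $I-K$ is invertible on row vectors with sum zero. Applying this to $r-(\sum_xr(x))\pi$ gives $r=(\sum_xr(x))\pi+O(\mathbb Ek)$. Consequently,

$$
\sum_xr(x)v(x)\le\sigma^2\,\mathbb En+O(\Delta^{-1}). \tag{B3}
$$

Insert (B3) into (B2) and divide by $\Gamma\log(1/\alpha)$. Let $\Delta\to0$, and then let $\rho\downarrow1$. This gives

$$
(1-\lambda)s+\lambda^2t\ge1, \tag{B4}
$$

which extends by continuity to all $\lambda\in[0,1]$.

If $s\le1$, then (B4) fails for small positive $\lambda$, so $s>1$. Taking $\lambda=1$ gives $t\ge1=\Phi(2)$. For $1<s\le2$, taking $\lambda=2(s-1)/s$ gives $t\ge\Phi(s)$. This proves (7).

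For an arbitrary design, replace (B3) by $\sum_xr(x)v(x)\le(\max v)\,\mathbb En$. Then (B4) holds with $t\max v/\sigma^2$ in place of $t$, which gives $s>1$ and (8). $\square$

**Proof of Theorem 4.2**

On the given network, infection statuses are independent Bernoulli$(p)$ variables.

First add an isolated infected type with population share and seed probability $\eta=2\Delta/(1-p)$. The prevalence becomes $p+2\Delta$. With probability $(1-\eta)^k$ no seed has the new type, and on that event the data have their original distribution. Lemma B.1 gives $(1-\eta)^k/2\le\alpha$, so $k\ge C/\Delta$.

Next put $\gamma=\min\{\Gamma-1,1/2\}$ and $d=2\Delta/\gamma$. Take two separate communities with prevalences $p\pm d$, shares $(1\pm\gamma)/2$, and seed probabilities $1/2$ each. Within each community let seeds and recruits be uniform, and let everyone report the original weight. This is a type model with prevalence $p+2\Delta$.

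By Lemma B.1, the total variation distance between the two distributions of the data is at least $1/2-\alpha$. Their chi-squared divergence therefore satisfies $\chi^2\ge(1-2\alpha)^2$. With $\omega=d^2/(p(1-p))$, taking the second moment of the likelihood ratio gives

$$
1+\chi^2=\prod_i\frac{(1+\omega)^{n_i}+(1-\omega)^{n_i}}2\le\prod_i\cosh(n_i\omega)\le\exp\Big(\frac{\omega^2}{2}\sum_in_i^2\Big).
$$

Thus $\sum_in_i^2\ge C\Delta^{-4}$, after decreasing $C$ if necessary. For equal sizes, $n^2=k\sum_in_i^2\ge C^2\Delta^{-5}$. $\square$

## APPENDIX C: THE RESERVE DESIGN

We use one standard fact about supercritical branching processes [25]. If $F$ is the offspring generating function and $q>0$, then the process conditioned to die out is a branching process with mean $F'(q)<1$. Its expected total size is therefore $1/(1-F'(q))$. When $q=0$, the terms below that concern finite trees vanish.

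**Proof of Theorem 5.1**

Imagine each depth-first search continued without closing the tree. The search never leaves an infinite subtree once it has entered it. So in an infinite tree, the interviewed people with infinitely many descendants form a single infinite path, which we call the *spine*. The shape of the tree is independent of who is recruited, so the people on the spine form a Markov chain with kernel $K$.

*Validity.* When the $j$th person in a tree is first confirmed, she has at least $r_j$ waiting descendants, whose subtrees are independent and unexplored. The probability that she is confirmed but is not on a spine is therefore at most

$$q^{r_j}\le\frac{\alpha'}{k\,j(j+1)} .$$

Summing over $j$ and over trees, with probability at least $1-\alpha'$ every confirmed person lies on a spine.

Suppose $p\ge p_1$, so that $(p-z)/(1-z)\ge\delta$. Tree $i$ is infinite and has no low person on its spine with probability $(1-q)\varphi_i$, where $\varphi_i$ is defined as in (A2) for the present level $z$. These probabilities average at least

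$$(1-\bar q)\,\delta/\Gamma=1-\alpha^{1/k}.$$

Such a tree therefore exists with probability at least $1-\alpha$. It cannot be closed unless someone off its spine is confirmed. This proves the bound $\alpha+\alpha'$.

*Sample size.* Consider a person on the spine. The number of her recruits who are interviewed before the next person on the spine has mean

$$
\sum_m\mathbb P(m\text{ recruits})\sum_{i<m}i\,q^i
=q\,\frac{d}{dx}\,\frac{1-F(x)}{1-x}\bigg|_{x=q}
=\frac{q\,(1-F'(q))}{1-q}.
$$

Each of these recruits starts a tree conditioned to die out. One step along the spine thus costs $1+q/(1-q)=1/(1-q)$ interviews on average. These costs are independent of the people on the spine, of the burn-in, and of $U$.

For one tree, let $J$ be the number of interviews up to the first low person on the spine, or the total size if the tree is finite. Let $\tau$ be the expected number of recruits, including burn-in, that the ballot design with the same level $z$ would use from the same seed. The tree is infinite with probability $1-q$, so

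$$
\mathbb EJ=(1-q)\cdot\frac{\tau}{1-q}+O(1)=\tau+O(1).
$$

The quantities $\delta$ and $z-p$ have the same asymptotics as in the proof of Theorem 3.1. Hence

$$\tau\sim\frac{\sigma^2}{2(1-p)\Delta(1-1/s)} .$$

It remains to confirm this low person. Given survival and $J$, her subtree is a branching process conditioned to survive. The number of her waiting descendants is a random walk with bounded steps and positive drift, conditioned on an event of probability $1-q$. It therefore reaches $r_J$ in expected time $O(r_J)$. By Jensen's inequality,

$$\mathbb Er_J=O\big(\log(k/\alpha')+\log\mathbb EJ\big)=O(\log(1/\Delta)).$$

Each tree is thus closed after at most $\tau+O(\log(1/\Delta))$ interviews on average, and in particular is closed almost surely. Multiplying by $k\sim s\,k_\Delta/(1-\bar q)$ completes the proof. $\square$
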